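# Stochastic Stability of Extreme Equilibria in Populations of Conformists, Nonconformists, and Imitators with Any Number of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population of best-responders and imitators, an equilibrium is *extreme* if all imitators play the same strategy and *mixed* otherwise. Le, Rajaee, and Ramazi proved, for two payoff types and under a condition on the mixed equilibria, that if some equilibrium is stochastically stable, then so is an extreme one. We treat any number of types, keeping their assumptions that thresholds are not integers and that every type contains a best-responder. First, we show that stochastic stability passes from a mixed equilibrium to an extreme equilibrium to which a one-dimensional drift leads, barring two local coincidences with thresholds. We also bound the ratio of their stationary probabilities. This contains the two-type theorem and strengthens its conclusion. Second, among populations satisfying a regularity condition, we prove that the sign pattern of the drift forces the property if and only if it avoids four short words. Third, when the imitators are few compared with the type sizes and the distances to the thresholds, we find the exact relative orders of the stationary probabilities for a given profile of the best-responders. Finally, we show that deciding the property for a given population is coNP-hard when subpopulation sizes are written in binary.

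## 1. Introduction

People who repeatedly face a yes-or-no decision do not all decide in the same way. *Conformists* adopt an action once its popularity passes a personal threshold, or *temper*, and *nonconformists* abandon it at such a threshold. *Imitators* follow whoever earns the most. A population containing all three can have many equilibria. At an *extreme* equilibrium the imitators agree with each other, and at a *mixed* one they are divided. If individuals occasionally err, which kind is seen in the long run? Can this be read from the payoffs without solving the dynamics?

Evolutionary game theory addresses such questions through *stochastic stability* [6, 7, 8]: a state is stochastically stable if its long-run frequency stays positive as the error rate vanishes. Without errors, convergence has been studied for nonconformists together with imitators [2], and fluctuations for imitators alone [3] and for conformists together with nonconformists [4]. Aghaeeyan and Ramazi [5] recently analyzed the large-population limit of all three groups, also without errors.

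The closest work is that of Le, Rajaee, and Ramazi [1], who introduced the model and found its equilibria. Their stochastic stability theorem [1, Section 7.3] concerns one coordinating and one anticoordinating payoff type. It assigns to each mixed equilibrium an extreme state in which the best-responders play the same strategies, and assumes that this state is an equilibrium. It concludes that the stochastically stable equilibria, if there are any, include an extreme one. We call this conclusion the *extremality property*. An example in [1] shows that it can fail without the assumption. We know of no earlier result on it for more than two types.

We allow any number of types, and utilities that need not be linear. To each number of cooperators we attach a direction of drift. We obtain four results.

- Stochastic stability passes along the drift from a mixed to an extreme equilibrium, even across tempers, provided that two local coincidences are absent (Theorem 5.8). The theorem includes a rate. In the setting of [1], it shows that a mixed equilibrium is not stochastically stable at all, unless it is one switch away from its extreme state or two utility lines coincide.
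- For *regular* populations, in which no equilibrium is adjacent to a temper and no extreme equilibrium has a tie between the best cooperating and defecting payoffs, we determine exactly which sign patterns of the drift force the extremality property. We also determine which patterns force a stochastically stable extreme equilibrium to exist (Theorem 5.10).
- When the imitators are few compared with the type sizes and the distances to the tempers, an explicit potential ranks the equilibria that share a profile of the best-responders (Theorem 5.11).
- For an individual population with sizes written in binary, deciding the extremality property is coNP-hard (Theorem 5.12).

Several of our tools are known. Comparing the number of cooperators with the number who wish to cooperate goes back to Granovetter [10], and [5] uses a scalar reduction based on the maximum utilities in continuous time. The transfer of stochastic stability by a single mistake is due to Nöldeke and Samuelson [9], and the radius argument to Ellison [8]. The difficulty here is that the number of cooperators is not a Markov chain. Best-responders lag behind when a temper is crossed, and the imitators' choice depends on which types currently play each strategy.

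## 2. Model

We use the model of [1]. Each of $n$ agents cooperates or defects. A *state* $s$ is the set of cooperators, and its *level* is $|s|\in\{0,\dots,n\}$. At level $k$, an agent of type $\theta$ earns $C_\theta(k)$ if she cooperates and $D_\theta(k)$ if she defects. A set $\mathcal I$ of $m\ge1$ agents are imitators, and the others are best-responders. The following is in force throughout.

**Assumption 2.1.** Every type $\theta$ contains a best-responder and has a non-integer temper $\tau_\theta$. The difference $C_\theta(k)-D_\theta(k)$ either has the sign of $k-\tau_\theta$ at every level, or has the sign of $\tau_\theta-k$ at every level.

The best-responders of the type are conformists in the first case and nonconformists in the second. In the *matrix-game populations* of [1], $C_\theta$ and $D_\theta$ are affine functions with different slopes.

A best-responder *prefers* the strategy that gives her type the larger utility at the current level. The imitators prefer cooperation if the highest-earning cooperator earns strictly more than the highest-earning defector, and defection in the reverse case. In a tie they prefer neither. A maximum over no agents is $-\infty$.

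At each time, independently of the past, one agent becomes active, agent $i$ with probability $p_i>0$. Her rule tells her to switch exactly when she prefers the other strategy. With probability $\varepsilon$ she does the opposite of what the rule says.

A *step* is a switch by one agent. It is *free* if she prefers her new strategy and is a *mistake* otherwise, so it has probability $p_i(1-\varepsilon)$ or $p_i\varepsilon$, respectively. A *path* is a finite, possibly empty, sequence of steps. An *equilibrium* is a state with no free step. It is *extreme* if $0$ or $m$ imitators cooperate and *mixed* otherwise.

For $0<\varepsilon<1$ the chain is irreducible, with stationary distribution $\mu^\varepsilon$. The entries of $\mu^\varepsilon$ are bounded rational functions of $\varepsilon$, so $\mu^*=\lim_{\varepsilon\to0}\mu^\varepsilon$ exists. A state $s$ is *stochastically stable* if $\mu^*(s)>0$. Since $\mu^*$ is stationary for $\varepsilon=0$, such a state is *recurrent*, by which we always mean recurrent for $\varepsilon=0$. Constants in $O(\cdot)$ and $\asymp$ may depend on the population and the $p_i$, but not on $\varepsilon\to0$.

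**Definition 2.2.** A population has the *extremality property* if either no equilibrium is stochastically stable or some extreme equilibrium is.

The states in [1] record only the number of cooperators in each subpopulation. Such a state is stochastically stable exactly when one of the sets it represents is, so our results apply there unchanged.

Exchanging the names of the two strategies sends level $k$ to $n-k$ and preserves conformists, nonconformists, and imitators. Every statement below therefore has a *mirror image*, which we use without a separate proof.

Our examples are matrix-game populations built from two kinds of types.

- A *$C$-committed type with line $g$*, for affine $g$, has $C_\theta=g$ and $D_\theta(k)=g(k)-\Lambda(k+\kappa)$, with $\Lambda>0$ and non-integer $\kappa>1$. Its best-responders always prefer cooperation. A *$D$-committed type* has the two utilities exchanged. We take $\Lambda$ so large that the second utility lies below all the prescribed lines on $[0,n]$.
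- A *low type* has a prescribed temper, and both of its utilities lie below all the prescribed lines on $[0,n]$.

## 3. Numerical examples

The hypothesis of [1] looks at states obtained from a mixed equilibrium by moving only the imitators. With more types, these are the wrong states to look at. The claims in the next two examples are proved in Section 5.

**Example 3.1.** Let $n=28$, $m=4$, and $v=k-14$. Take $C$-committed types with lines $-v$ and $3v-3$, and $D$-committed types with lines $v$ and $-3v-3$. Each has six best-responders, and the imitators have any of these types. There are mixed equilibria at level $14$. Making all imitators defect, or all cooperate, gives extreme equilibria at levels $12$ and $16$. Nevertheless, only mixed equilibria are stochastically stable.

**Example 3.2.** Let $n=22$ and $m=10$. Take a $C$-committed type with line $k$, a $D$-committed type with the constant line $10$, a low type of nonconformists with temper $8.5$, and a low type of conformists with temper $12.5$. Each has three best-responders. There are mixed equilibria at level $10$. Making all imitators agree leads to level $3$ or $13$, where there is no equilibrium. Nevertheless, the mixed equilibria have stationary probability $O(\varepsilon^2)$, and only extreme equilibria are stochastically stable.

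## 4. Equilibria and drift

### 4.1. Levels

Let $\mathcal B_k$ be the set of best-responders who prefer cooperation at level $k$, and define
$$
r(k)=k-|\mathcal B_k|,\qquad \Delta(k)=\max_\theta C_\theta(k)-\max_\theta D_\theta(k),
$$
$$
F^-(k)=|\mathcal B_k|+m\,\mathbf 1[\Delta(k)>0],\qquad F^+(k)=|\mathcal B_k|+m\,\mathbf 1[\Delta(k)\ge0].
$$

Level $k$ is *rising* if $F^-(k)>k$, *falling* if $F^+(k)<k$, and *balanced* otherwise. Thus $k$ is balanced exactly when $0\le r(k)\le m$, with $r(k)=m$ if $\Delta(k)>0$ and $r(k)=0$ if $\Delta(k)<0$. A balanced level is *extreme* if $r(k)\in\{0,m\}$ and *mixed* otherwise. It is a *tie level* if $\Delta(k)=0$, so every mixed level is a tie level.

A best-responder is *late* at a state if she is not playing her preferred strategy.

**Lemma 4.1.** *Let $s$ be a state at level $k$.*

1. *Suppose that $\Delta(k)\le0$ and that $\theta$ maximizes $D_\theta(k)$. Then the best-responders of type $\theta$ prefer defection. If some agent of type $\theta$ defects at $s$, the imitators do not prefer cooperation, and they prefer defection if $\Delta(k)<0$. This applies in particular when $s$ has no late cooperator.*
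2. *If $k$ is falling, some cooperator outside $\mathcal B_k$ has a free step.*
3. *The state $s$ is an equilibrium if and only if it has no late agent and $k$ is balanced.*

*Proof.* In Part 1, $D_\theta(k)$ is the largest of all utilities at level $k$, and it differs from $C_\theta(k)$. A defector of type $\theta$ therefore earns at least as much as every cooperator, and strictly more if $\Delta(k)<0$.

In Part 2, a late cooperator has a free step. If there is none, at least $r(k)$ imitators cooperate, so $r(k)\le m$. Since $k$ is falling, $r(k)>m\,\mathbf 1[\Delta(k)\ge0]$. Hence $\Delta(k)<0$ and $r(k)>0$, and a cooperating imitator has a free step by Part 1.

In Part 3, necessity follows from Part 2 and its mirror image. Conversely, if no agent is late, exactly $r(k)$ imitators cooperate. If $k$ is also balanced, Part 1 and its mirror image show that no imitator has a free step. ∎

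Part 3 restates [1, Theorem 4.5]. An extreme level $k$ carries exactly one equilibrium, either $\mathcal B_k$ or $\mathcal B_k\cup\mathcal I$.

**Lemma 4.2.** *Suppose that $\mathcal B_k$ is the same for all levels $k\in[j_1-1,j_2+1]$. From any state with level in $[j_1,j_2]$, a free path leads to one of the following:*

- *a state without late agents whose level is in $[j_1,j_2]$;*
- *a state at level $j_2+1$, where this level is not falling;*
- *a state at level $j_1-1$, where this level is not rising.*

*Proof.* Let the late agents switch one at a time. If the level becomes $j_2+1$ and is falling, return to $j_2$ by Lemma 4.1(2). This step creates no late agent. Act symmetrically at $j_1-1$. The number of late agents decreases in each round, so one of the three outcomes occurs. ∎

### 4.2. Portraits and convergence

**Definition 4.3.** A population is *regular* if $\mathcal B_j=\mathcal B_k$ whenever $k$ is balanced and $j$ is an adjacent level, and $\Delta(k)\ne0$ at every extreme level.

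**Definition 4.4.** List $-1,0,\dots,n,n+1$, counting $-1$ as rising and $n+1$ as falling. Replace each maximal run of rising levels by $+$, and each maximal run of falling levels by $-$. Replace each maximal run of balanced levels by $\mathsf E$ if it contains an extreme level, and by $\mathsf M$ otherwise. The resulting word is the *portrait* of the population.

A portrait *contains* a word if that word appears in it as consecutive letters. Examples 3.1 and 3.2 are regular, with portraits ${+}\mathsf E{+}\mathsf M{-}\mathsf E{-}$ and ${+}\mathsf E{-}\mathsf M{+}\mathsf E{-}$.

**Proposition 4.5.** *If the portrait of a regular population does not contain ${+}{-}$, every state has a free path to an equilibrium. Hence all recurrent states are equilibria.*

*Proof.* By Lemma 4.1(2) and its mirror image, we can move up freely from rising levels and down from falling ones. As ${+}{-}$ is absent, this leads to a maximal run of balanced levels. By Lemma 4.2, we then reach an equilibrium, a rising level just above the run, or a falling level just below it.

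In the second case, continue upward to the next run of balanced levels. The level below that run is rising, so Lemma 4.2 now gives an equilibrium or another upward exit. There are finitely many runs, so we end at an equilibrium. The third case is symmetric. ∎

## 5. Stochastic stability

### 5.1. Preliminaries

We use a standard fact. The chain observed only at its visits to a set $Z$ is a Markov chain, whose stationary distribution is proportional to $\mu^\varepsilon$ restricted to $Z$. In particular, in the observed chain the probability flow out of any subset of $Z$ equals the flow into it.

**Lemma 5.1.** *Let $Y\subseteq N$ be sets of states such that every state of $N$ has a free path to $Y$. Start the chain in $Y$, and stop it at the first positive time at which it is in $Y$ or outside $N$. The probability that it has made at least $u$ mistakes by then is $O(\varepsilon^u)$.*

*Proof.* For $\varepsilon\le1/2$, each fixed free path has probability bounded away from zero. So the expected stopping time from any state of $N$ is at most a constant $K$. At each time, a mistake has conditional probability at most $\varepsilon$. Hence, from any state of $N$, a mistake occurs by the stopping time with probability at most $K\varepsilon$. The strong Markov property at successive mistakes gives the bound $(K\varepsilon)^u$. ∎

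The next lemma is a quantitative form of the arguments in [8, 9].

**Lemma 5.2.** *Let $\rho\ge1$, and suppose that every state reachable from $Y$ with fewer than $\rho$ mistakes has a free path to $Y$. Let $x$ have no free path to $Y$, but a path to $Y$ with at most $u$ mistakes. Then*
$$\mu^\varepsilon(x)=O(\varepsilon^{\rho-u})\,\mu^\varepsilon(Y).$$

*Proof.* Observe the chain on $Y\cup\{x\}$. After erasing the loops of the given path, we see that the flow from $x$ to $Y$ is at least a constant times $\varepsilon^u\mu^\varepsilon(x)$. Let $N$ be the set of states with a free path to $Y$. To go from $Y$ to $x$, the chain must leave $N$, which takes at least $\rho$ mistakes. By Lemma 5.1, the flow from $Y$ to $x$ is $O(\varepsilon^\rho)\mu^\varepsilon(Y)$. The two flows are equal. ∎

Lower bounds on the number of mistakes will come from the following count.

**Lemma 5.3.** *Consider a path that starts without late agents and takes all its steps from levels having the same set $\mathcal B_k$.*

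1. *The first step of each best-responder is a mistake.*
2. *The number of upward steps taken at states where the imitators do not prefer cooperation is at most the number of mistakes.*

*Proof.* Part 1 holds because the preferences of the best-responders do not change. A step counted in Part 2 is either a mistake or a free step of a member of $\mathcal B_k$. In the first case, charge it to itself. In the second case the agent cooperated initially, so her previous step was a downward mistake, and we charge it to that. No mistake is charged twice. ∎

### 5.2. From mixed to extreme equilibria

We replace the extreme state of [1] by the one found by resolving ties in favor of one strategy and following the drift. Regularity is not assumed in this subsection.

**Definition 5.4.** Let $x$ be a mixed equilibrium at level $k$, and let
$$k^-=\max\{j<k: F^-(j)\ge j\},$$
which exists since $F^-(0)\ge0$. If $F^-(k^-)=k^-$, then $k^-$ is an extreme level, with a unique equilibrium $y$. In that case, $x$ *descends to* $y$ if the following also hold:

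- **(D1)** no nonconformist has her temper in $(j,j+1)$ for a tie level $j\in[k^-,k)$;
- **(D2)** if $\Delta(k^-)>0$, no conformist has her temper in $(k^-,k^-+1)$.

*Ascending* is the mirror image, with $k^+=\min\{j>k:F^+(j)\le j\}$. We say that $x$ is *linked to* $y$ if it descends or ascends to $y$.

Any number of other tempers, and of other mixed equilibria, may lie between the two levels.

**Lemma 5.5.** *If $x$ is linked to $y$, there is a path from $x$ to $y$ whose mistakes are all made at equilibria.*

*Proof.* Call a path *admissible* if its mistakes are all made at equilibria. By symmetry, assume that $x$ descends to $y$. Every level $j\in(k^-,k]$ satisfies $F^-(j)<j$. It is therefore falling, or a tie level with $r(j)\ge1$.

*Step 1.* We show that for $j=k,k-1,\dots,k^-$, an admissible path leads from $x$ to a state $s_j$ at level $j$ such that

- (a) every late defector is a nonconformist;
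- (b) there is no late defector if $j$ is a tie level.

Take $s_k=x$, and suppose that $s_{j+1}$ has been reached. Some cooperator outside $\mathcal B_{j+1}$ has an admissible step. If $j+1$ is falling, this is Lemma 4.1(2). If it is a tie level, then by (b) either there is a late cooperator, or $s_{j+1}$ is an equilibrium with $r(j+1)\ge1$ cooperating imitators, one of whom may make a mistake.

Let $s$ be the resulting state at level $j$. Every conformist in $\mathcal B_j$ belongs to $\mathcal B_{j+1}$. By (a) she cooperated at $s_{j+1}$, and she did not switch. So $s$ satisfies (a), and we take $s_j=s$ unless $j$ is a tie level.

If $j$ is a tie level, (D1) gives $\mathcal B_j\subseteq\mathcal B_{j+1}$. If $j+1$ is also a tie level, then $s\supseteq\mathcal B_{j+1}\supseteq\mathcal B_j$, and we again take $s_j=s$. Otherwise $j+1$ is falling. While a late defector exists, let her cooperate, and then return to level $j$ by Lemma 4.1(2). Each such round is free, adds a member of $\mathcal B_j$ to the cooperators, and removes a non-member. The rounds end at a state $s_j$ without late defectors.

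*Step 2.* Let $j=k^-$. We give a free path from $s_j$ to $y$. Note that $|s_j|=|y|$.

*Case 1: $\Delta(j)=0$.* Then $y=\mathcal B_j$, and (b) gives $s_j=y$.

*Case 2: $\Delta(j)<0$.* Again $y=\mathcal B_j$. If the current state is not $y$, some $i\in y$ defects, and she is a nonconformist by (a). Also, some cooperator outside $y$ has a free step: a late cooperator if there is one, and otherwise an imitator, by Lemma 4.1(1). Let that agent defect. At level $j-1$, the nonconformist $i$ still prefers cooperation, so let her switch. We are back at level $j$ and closer to $y$, and (a) still holds. Repeat.

*Case 3: $\Delta(j)>0$.* Then $y=\mathcal B_j\cup\mathcal I$. If the current state is not $y$, there is a late cooperator $i$. Also, some defecting member of $y$ has a free step: a late defector if there is one, and otherwise an imitator, by the mirror image of Lemma 4.1(1). Let that agent cooperate. By (D2), $\mathcal B_{j+1}\subseteq\mathcal B_j$, so $i$ is still late and can defect. We are back at level $j$ and closer to $y$. Repeat. ∎

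**Definition 5.6.** Let $y$ be an extreme equilibrium at level $j$ at which the imitators defect. Its *depth* $\rho(y)$ is the largest integer $\rho\ge1$ such that

- every type has at least $\rho$ agents, imitators included;
- $\mathcal B_i=\mathcal B_j$ at all levels $i$ with $|i-j|<\rho$;
- $\Delta(i)<0$ at all levels $i$ with $j<i<j+\rho$.

If the imitators cooperate at $y$, the definition is the mirror image.

**Lemma 5.7.** *Every state reachable from an extreme equilibrium $y$ with fewer than $\rho(y)$ mistakes has a free path to $y$.*

*Proof.* By symmetry, let $y=\mathcal B_j$. For a state $s$, put $p=|y\setminus s|$ and $q=|s\setminus y|$, and suppose that $\max\{p,q\}<\rho(y)$. The level of $s$ is $j+q-p$, and there the best-responders who prefer cooperation are exactly the members of $y$. So no free step increases $p$, and only an imitator can increase $q$ by a free step.

If $q\ge p$, then $\Delta\le0$ at this level. The type $\theta$ of Lemma 4.1(1) has no member in $y$, so at most $q<\rho(y)$ of its agents cooperate, and one of them defects. Hence the imitators do not prefer cooperation, and they prefer defection if $q>p$.

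It follows that no free step from $s$ increases $\max\{p,q\}$, while a mistake increases it by at most one. Thus every state in the lemma has $\max\{p,q\}<\rho(y)$. From such a state, let the missing members of $y$ cooperate, and then let the cooperators outside $y$ defect. All these steps are free. ∎

We can now state the main result.

**Theorem 5.8.** *Consider a population with any number of types that satisfies Assumption 2.1. If a mixed equilibrium $x$ is linked to an extreme equilibrium $y$, then*
$$
\mu^\varepsilon(x)=O\big(\varepsilon^{\rho(y)-1}\big)\,\mu^\varepsilon(y).
$$
*Hence $y$ is stochastically stable whenever $x$ is, and $x$ is not stochastically stable if $\rho(y)\ge2$. If every mixed equilibrium is linked to an extreme one, the population has the extremality property.*

*Proof.* Erase the loops of the path in Lemma 5.5, and let $x=z_0,z_1,\dots,z_\ell=y$ be the equilibria on it, in order. They are distinct, and exactly one mistake is made between consecutive ones. Lemma 5.2 with $Y=\{z_{i+1}\}$ and $\rho=u=1$ gives $\mu^\varepsilon(z_i)=O(1)\,\mu^\varepsilon(z_{i+1})$. For the last pair, Lemma 5.7 allows $\rho=\rho(y)$. Multiplying these bounds proves the estimate, and the other statements follow as $\varepsilon\to0$. ∎

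In Example 3.2, the mixed equilibria descend to the equilibrium at level $6$, whose depth is $3$. Together with Proposition 4.5, this proves the claims made there.

The *binary-type populations* of [1] are matrix-game populations with one type $a$ containing nonconformists and one type $c$ containing conformists, each also containing an imitator. At a mixed equilibrium, Lemma 4.1(1) and its mirror image show that the best-responders of exactly one type cooperate. The *corresponding extreme state* of [1] makes all imitators defect if that type is $a$, and cooperate if it is $c$.

**Corollary 5.9.** *In a binary-type population, let $x$ be a mixed equilibrium whose corresponding extreme state $y$ is an equilibrium. Then $x$ is linked to $y$. Suppose further that the two utility lines tied for the highest payoff at $x$ are not identical. Then*
$$
\mu^\varepsilon(x)=O\big(\varepsilon^{\min\{d,\nu\}-1}\big)\,\mu^\varepsilon(y),
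$$
*where $d$ is the number of agents on whom $x$ and $y$ differ, and $\nu\ge2$ is the size of the smaller type.*

*Proof.* By symmetry, let the nonconformists cooperate at $x$, and let $k$ be its level. Both tempers exceed $k$. So on $[0,k]$ the set $\mathcal B_j$ is constant, and $\Delta$ has the sign of the affine function $f=C_a-D_c$. Since $x$ and $y$ are equilibria, $f(k-d)\le0=f(k)$. Thus $f\le0$ on $[k-d,k]$, so $k^-=k-d$ and $x$ descends to $y$. If $f\not\equiv0$, then $f<0$ on $[k-d,k)$, and $\rho(y)\ge\min\{d,\nu\}$. ∎

The first statement recovers the theorem of [1]. The second shows that, with distinct lines, $x$ can be stochastically stable only if $d=1$.

### 5.3. Necessary and sufficient condition

Among regular populations, no weaker hypothesis than that of Theorem 5.8 can guarantee the extremality property if it is stated in terms of the portrait.

**Theorem 5.10.** *Let $\pi$ be the portrait of a regular population.*

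1. *Every regular population with portrait $\pi$ has the extremality property if and only if $\pi$ contains none of*
$$
{+}\mathsf M{-},\qquad {+}{-}\mathsf M{-},\qquad {+}\mathsf M{+}{-},\qquad {+}{-}\mathsf M{+}{-}. \tag{5.1}
$$
2. *Every regular population with portrait $\pi$ has a stochastically stable extreme equilibrium if and only if $\pi$ contains neither ${+}{-}$ nor ${+}\mathsf M{-}$.*

*In both parts, the counterexamples can be taken to be matrix-game populations.*

*Proof.* (Sufficiency) Let $x$ be a mixed equilibrium at level $k$. Suppose that, going down from $k$, we meet an extreme level before any rising level, and let $j$ be the first such level. The levels in $(j,k]$ are falling or mixed. Also $F^-(j)=j$, because $\Delta(j)\ne0$. So $k^-=j$, and regularity gives (D1) and (D2). Hence $x$ is linked to an extreme equilibrium. The same holds if, going up, we meet an extreme level before any falling one.

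Therefore, if $x$ is not linked, $\pi$ contains a word ${+}U\,\mathsf M\,V{-}$, where $U$ uses only $-$ and $\mathsf M$, and $V$ uses only $+$ and $\mathsf M$. Consecutive letters of a portrait are different. If neither $U$ nor $V$ contains $\mathsf M$, this word is therefore one of (5.1). If $U$ contains $\mathsf M$, its first $\mathsf M$ lies in ${+}\mathsf M{-}$ or ${+}{-}\mathsf M{-}$. The case of $V$ is symmetric. So if $\pi$ avoids (5.1), Theorem 5.8 gives the extremality property.

Under the condition of Part 2, $\pi$ avoids (5.1). Moreover, every stochastically stable state is an equilibrium by Proposition 4.5. Hence one of them is extreme.

(Necessity) Fix an occurrence $\varphi$ in $\pi$ of ${+}{-}$ or of a word in (5.1). We construct a regular matrix-game population with portrait $\pi$ in which no extreme equilibrium is stochastically stable. If $\varphi$ is in (5.1), a mixed equilibrium will be.

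Every $\mathsf E$ in $\pi$ is preceded by $+$ or followed by $-$. Indeed, by regularity, the level below a balanced level with $r=0$ is rising, and the level above one with $r=m$ is falling.

*Step 1: prescribing $r$ and the sign of $\Delta$.* Let $L=2|\pi|+1$, where $|\pi|$ is the length of $\pi$. Expand $\pi$ into positions $1,\dots,W$. The first and last letters of $\varphi$ get $L+2$ positions each. Its other letters, and every $\mathsf E$ or $\mathsf M$, get one. All remaining signs get two.

Let $J$ consist of the positions of $\varphi$ except the first and the last. Let $Q$ be $J$ with $L$ positions removed from each end, so that $Q$ spells $\varphi$ with one position per letter. Put $m=|J|+1$, and define integers $r_i$ as follows.

- On $J$, they are $1,2,\dots,m-1$ in order.
- For an $\mathsf M$ at a position $i\notin J$, let $(r_{i-1},r_i,r_{i+1})=(1,2,3)$.
- For an $\mathsf E$ at position $i$, let this triple be $(-1,0,1)$ if the $\mathsf E$ is preceded by $+$, and $(m-1,m,m+1)$ otherwise.
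- Let $r_1=-1$ and $r_W=m+1$, and let all remaining $r_i$ equal $1$.

No position is assigned twice. Every $+$ position has $r_i<m$, and every $-$ position has $r_i>0$. Put $\sigma_i=1$ at the $+$ positions and at the $\mathsf E$ positions with $r_i=m$. Put $\sigma_i=0$ at the $\mathsf M$ positions, and $\sigma_i=-1$ elsewhere.

*Step 2: the population.* For $i<W$, let $\delta_i=1-(r_{i+1}-r_i)$, and let $A=\sum_i\max\{-\delta_i,0\}$. Identify position $i$ with the level $k_i=LW+A-2+i$.

For each $i$, take a $C$-committed type with line $2k_ik-k_i^2+\sigma_i/3$ and a $D$-committed type with line $2k_ik-k_i^2$, each with $L$ best-responders. Whenever $\delta_i\ne0$, add a low type with temper $k_i+\frac12$ and $|\delta_i|$ best-responders. These are conformists if $\delta_i>0$ and nonconformists if $\delta_i<0$. Finally, add $m$ imitators of any of these types.

We have $|\mathcal B_{k_1}|=LW+A$, and this number changes by $\delta_i$ from $k_i$ to $k_{i+1}$. Hence $r(k_i)=r_i$. All $k_i$ are indeed levels, since $k_W=LW+\sum_i\max\{\delta_i,0\}+m+1\le n$. From $2k_ik-k_i^2=k^2-(k-k_i)^2$ we get $\Delta(k_i)=\sigma_i/3$. Below $k_1$ we have $r<0$, and above $k_W$ we have $r>m$. So the portrait is $\pi$. The population is regular, because $\delta$ vanishes on both sides of each balanced level and $\sigma\neq0$ at the extreme ones. Also, $\mathcal B_k$ is constant on $J$.

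*Step 3: locating the stochastically stable states.* Let $G$ be the set of states without late agents whose level is in $Q$. It is closed under free steps, since $\Delta>0$ at the first level of $Q$ and $\Delta<0$ at the last. The levels of $J$ below $Q$ are rising, and those above $Q$ are falling. So by Lemmas 4.1 and 4.2, every state with level in $J$ has a free path to $G$.

A path from $G$ with fewer than $L$ mistakes stays in $J$. Suppose that its first exit is upward, and cut it there. It takes an upward step from each of the last $L+1$ levels of $J$. At these levels $\Delta<0$, and the type maximizing $D_\theta$ has $L$ best-responders. By Lemma 5.3(1), one of them still defects, so the imitators do not prefer cooperation. Lemma 5.3(2) then gives at least $L+1$ mistakes, a contradiction. A downward exit is excluded symmetrically.

On the other hand, every state has a path to $G$ with at most $2|\pi|=L-1$ mistakes. From below $Q$, move up, using a free step at each rising level. At most $2|\pi|$ levels below $Q$ are not rising. The argument from above is symmetric.

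A recurrent state outside the closed set $G$ has no free path to $G$. By Lemma 5.2, it has stationary probability $O(\varepsilon)$. So all stochastically stable states lie in $G$, which contains no extreme equilibrium. This proves necessity in Part 2.

*Step 4.* Let $\varphi$ be in (5.1), and let $s\in G$ be stochastically stable. If $s$ is an equilibrium, it is mixed and we are done. Otherwise, its level is at distance one or two from the $\mathsf M$ level of $Q$. At distance two, an imitator's step toward that level is free. Hence a path with at most one mistake leads from $s$ to a mixed equilibrium $z$. Being recurrent, $s$ has no free path to $z$. Lemma 5.2 with $\rho=u=1$ shows that $z$ is stochastically stable. ∎

### 5.4. Few imitators: exact orders

If the portrait contains a word of (5.1), the outcome can depend on more than the portrait. When the imitators are few, the equilibria that share a profile of the best-responders can be ranked exactly.

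Let $\mathcal A$ be a set of $b$ best-responders. For $0\le r\le m$, let $G_r$ be the set of states whose cooperators are the members of $\mathcal A$ and exactly $r$ imitators, and let $G=\bigcup_rG_r$. Define
$$
\alpha_i=\mathbf 1[\Delta(b+i)\le0],\qquad \beta_i=\mathbf 1[\Delta(b+i)\ge0],\qquad \Phi(r)=\sum_{i=0}^{r-1}(\alpha_i-\beta_{i+1}).
$$

**Theorem 5.11.** *Suppose that every type has at least $m+2$ best-responders, and that $\mathcal B_k=\mathcal A$ at every level $k\in[b-m-1,\,b+2m+1]$. Then*
$$
\mu^\varepsilon(G_r)\asymp\varepsilon^{\Phi(r)-\min\Phi}\,\mu^\varepsilon(G),\qquad 0\le r\le m.
$$
*In particular, if $G$ contains a stochastically stable state, then $G_r$ contains one if and only if $r$ minimizes $\Phi$.*

*Proof.* Let $N$ be the set of states at which at most $m+1$ best-responders play differently than in $G$. The levels of these states lie in the given interval, so the deviating agents are exactly the late ones. Thus every state of $N$ has a free path to $G$, and leaving $N$ from $G$ takes at least $m+2$ mistakes. Moreover, in $N$ every type has a best-responder who is not late. By Lemma 4.1(1) and its mirror image, the imitators' preference in $N$ is therefore given by the sign of $\Delta$.

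Observe the chain on $G\cup N^c$. By Lemma 5.1, the flow from $G$ to $N^c$ is $O(\varepsilon^{m+2})\mu^\varepsilon(G)$, and the reverse flow equals it. Stationarity, applied to single steps of imitators, gives a constant $c>0$ with
$$
\mu^\varepsilon(G_{i+1})\ge c\,\varepsilon^{\alpha_i}\mu^\varepsilon(G_i),\qquad
\mu^\varepsilon(G_i)\ge c\,\varepsilon^{\beta_{i+1}}\mu^\varepsilon(G_{i+1}). \tag{5.2}
$$
Hence each $\mu^\varepsilon(G_r)$ is at least a constant times $\varepsilon^m\mu^\varepsilon(G)$.

Fix $r<m$. Let $U$ be the flow from $G_0\cup\dots\cup G_r$ to $G_{r+1}\cup\dots\cup G_m$, and let $V$ be the reverse flow. By Lemma 5.3(2), a path within $N$ from $G_i$, $i\le r$, to the second union has at least $\alpha_i+\dots+\alpha_r$ mistakes. Lemma 5.1 and (5.2) then give $U=O(\varepsilon^{\alpha_r})\mu^\varepsilon(G_r)$. Single steps from $G_r$ give a matching lower bound. Arguing symmetrically for $V$, we obtain
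$$
U\asymp\varepsilon^{\alpha_r}\mu^\varepsilon(G_r),\qquad V\asymp\varepsilon^{\beta_{r+1}}\mu^\varepsilon(G_{r+1}).
$$
Both are at least a constant times $\varepsilon^{m+1}\mu^\varepsilon(G)$. Balancing the flows of $G_0\cup\dots\cup G_r$ gives $|U-V|=O(\varepsilon^{m+2})\mu^\varepsilon(G)$. So $U\asymp V$, that is, $\mu^\varepsilon(G_{r+1})\asymp\varepsilon^{\alpha_r-\beta_{r+1}}\mu^\varepsilon(G_r)$. Multiplying over $r$ proves the theorem. ∎

This is the familiar product formula for birth–death chains, which here survives the best-responders' mistakes. If no temper lies in $[0,n]$, every recurrent state is in $G$, and the theorem gives all stochastically stable levels.

In Example 3.1, $b=12$ and the signs of $\Delta(12),\dots,\Delta(16)$ are $-,+,0,-,+$. Hence $\Phi=(0,0,-1,0,0)$, and only states at the mixed level $14$ are stochastically stable.

### 5.5. Individual populations

Without the size condition of Theorem 5.11, mistakes can hide a high-earning type from the imitators. Choosing which types to hide is a knapsack problem.

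**Theorem 5.12.** *Let a matrix-game population be given by its rational payoffs and the numbers of best-responders and imitators of each type, all in binary. Deciding whether it has the extremality property is coNP-hard. This holds even for regular populations with portrait ${+}\mathsf E{-}{+}\mathsf M{-}$ and no temper in $[0,n]$.*

*Proof.* We reduce from the NP-complete subset sum problem [11]: given positive integers $a_1,\dots,a_h$ and $T\le A=\sum_{i=1}^ha_i$, decide whether some subset sums to $T$. Put
$$
L=A+1,\quad a_0=LT,\quad W=a_0+A,\quad q=W-T+1,\quad t^*=W+q-1,\quad m=t^*+1.
$$
Then $2\le q\le W<L(T+1)$. Let $w_0=-\frac12$ and $w_{i+1}=w_i+a_i$ for $0\le i\le h$. Let $I_i$ be the set of the $a_i$ integers in $(w_i,w_{i+1})$. These sets partition $\{0,\dots,W-1\}$.

We measure levels by $t=k-(h+2)L(T+1)$. Take $C$-committed types with the lines
$$c_i(t)=t^2-(t-w_i)^2\qquad(0\le i\le h+1),$$
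and $D$-committed types with the lines
$$d_i(t)=t^2-(t-w_i)(t-w_{i+1})\quad(0\le i\le h),\qquad d_*(t)=c_{h+1}(t)+t-t^*.$$
All these functions are affine. For $1\le i\le h$, the type of $d_i$ has $La_i$ best-responders. Every other type has $L(T+1)$, so $r(k)=t$. The $m$ imitators have the type of $d_0$. This description has polynomial size.

On $I_i$, the line $d_i$ is above every $c_j$. The other $d$-lines are not: $d_j<c_i$ for $j<i$, $d_j<c_{i+1}$ for $j>i$, and $d_*<c_{h+1}$. For $t\ge W$, the line $c_{h+1}$ is the highest $c$-line and is above $d_0,\dots,d_h$, so $\Delta$ has the sign of $t^*-t$.

Hence the population is regular and has the stated portrait. By Proposition 4.5, its recurrent states are the extreme equilibrium $y$ at $t=0$ and the mixed equilibria at $t=t^*$, which form a set $Y$. By Lemmas 4.1 and 4.2, every state with $t\ge W$ has a free path to $Y$.

*Case 1: some $S\subseteq\{1,\dots,h\}$ has $\sum_{i\in S}a_i=T$.* From $y$, let the $LT$ best-responders of the types $d_i$, $i\in S$, cooperate by mistake. This crosses $I_0$. Then let imitators cooperate until $t=W$. Their steps from $I_i$ are free for $i\in S$, since no defector earns $d_i$ any longer. So $y$ has a path to $Y$ with at most $LT+A-T=q-1$ mistakes.

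A path from $Y$ to $t=W-1$ steps down from each of the $q$ levels $W,\dots,t^*$, where $\Delta\ge0$. If it had fewer than $q$ mistakes, the type of $c_{h+1}$ would always have a cooperator, and the mirror image of Lemma 5.3(2) would give a contradiction. Lemma 5.2 with $\rho=q$ now gives $\mu^\varepsilon(y)=O(\varepsilon)$. Only mixed equilibria are stochastically stable, so the extremality property fails.

*Case 2: no subset sums to $T$.* Suppose that a path from $y$ reaches $t=W$ with fewer than $q$ mistakes. Let $S$ be the set of $i\ge1$ such that, at some time, all agents of the type $d_i$ cooperate. By Lemma 5.3(1), $L\sum_{i\in S}a_i<q<L(T+1)$. This sum of the $a_i$ is therefore at most $T$, and hence at most $T-1$. By the same lemma, the type $d_0$ always has a defector.

So for each $i\notin S$, including $i=0$, the imitators never prefer cooperation on $I_i$ along the path. By Lemma 5.3(2), the path has at least $W-(T-1)=q$ mistakes, a contradiction.

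Every state reachable from $y$ with fewer than $q$ mistakes thus has a free path to an equilibrium that is not in $Y$, and hence to $y$. Each $x\in Y$ reaches $y$ with $q$ mistakes: let $q$ imitators defect, after which the rest defect freely. Lemma 5.2 gives $\mu^\varepsilon(x)=O(1)\,\mu^\varepsilon(y)$. Therefore $y$ is stochastically stable, and the extremality property holds. ∎

## 6. Concluding remarks

The advantage of extreme equilibria found in [1] is not special to two types. It holds for any number of types once each mixed equilibrium is linked to an extreme one, and the depth of the extreme equilibrium gives a lower bound on the advantage. For regular populations, the four words in (5.1) are the only patterns of the drift that allow the extremality property to fail, and every portrait containing one of them does allow it. Unless $\mathrm P=\mathrm{NP}$, no test that runs in polynomial time in the binary description decides the property for every individual population.

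Three questions remain open. Theorem 5.10 does not classify irregular populations, which are covered only when Theorem 5.8 or 5.11 applies. Theorem 5.11 does not say which profile of the best-responders is selected when there are several. Finally, Theorem 5.12 does not exclude an algorithm that is polynomial in $n$ for an unbounded number of types.
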